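# The modulus of continuity of input-constrained linear-quadratic MPC at every horizon, for almost every plant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grid-based explicit model predictive control (MPC) chooses its step size from a Lipschitz constant of the optimal feedback. We determine how this constant depends on the horizon $N$ for nominal linear-quadratic MPC with positive definite weights, box input constraints, and no state or terminal constraints. For Lebesgue-almost every plant, the answer is governed by the number $k$ of unstable complex-conjugate eigenvalue pairs. If $k=0$, the constant is bounded in $N$. If $k\ge1$, it equals $N^{k+o(1)}$, and the infinite-horizon constrained regulator is not Lipschitz. In that case the modulus of continuity at scale $\delta$ is $\delta\,T^{k+o(1)}$ as $T=\min\{N,\log(1/\delta)\}\to\infty$. Hence, for almost every plant, one grid with $\varepsilon^{-d}(\log(1/\varepsilon))^{kd+o(1)}$ nodes gives uniform error $\varepsilon$ on a bounded subset of $\mathbb R^d$ for all finite horizons. We also prove a horizon-independent global Lipschitz bound for every stabilizable single-input plant whose eigenvalues of modulus at least one are real and positive, integrators included.

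*Keywords:* model predictive control, constrained linear-quadratic regulator, uniform approximation, small divisors.

## 1. Introduction

An MPC feedback is defined through an optimization problem, and explicit MPC replaces it by a stored map. The QuIFS method of Ganguly and Chatterjee [6] samples the feedback on a uniform grid and quasi-interpolates. For uniform error $\varepsilon$ it takes a step proportional to $\varepsilon/L$, where $L$ is a Lipschitz constant of the feedback. Its main advantage over multiparametric programming is that the number of samples does not involve the horizon or the number of constraints, except through $L$. Whether this advantage survives at long horizons depends on a more basic question: *how regular is the MPC feedback of a fixed plant as the horizon grows?*

### Background

At a fixed horizon, the constrained linear-quadratic feedback is continuous and piecewise affine [1], hence Lipschitz; see also [8]. Its Lipschitz constant controls the grid in [6] and the size of the certified neural networks in [11]. Computing the constant for a general multiparametric quadratic program is APX-hard [10]. The bound obtained directly from strong convexity grows exponentially with the horizon when the plant is unstable.

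Two kinds of horizon-independent statements are available. Exponential decay of sensitivity [12, 16] requires uniform regularity of the active constraints, which fails when the inputs of an unstable plant saturate for arbitrarily long times. Finite determination of the constrained regulator [3, 15] applies on compact subsets of the stabilizable region, with constants that depend on the subset. Neither describes the feedback up to the boundary of that region, or on an unbounded region. To our knowledge, the growth rate of the Lipschitz constant has not been determined before.

### Our contributions

All results concern nominal quadratic costs and box input constraints. The state constraints, terminal sets and minmax costs allowed in [6] are not covered. Write $L_N$ for the Lipschitz constant at horizon $N$, and $k$ for the number of conjugate pairs of non-real eigenvalues of modulus greater than one.

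**(A) The growth law.** For almost every plant, with any number of states and inputs, $L_N$ is bounded if $k=0$, and $L_N=N^{k+o(1)}$ if $k\ge1$. The exceptional set does not depend on the weights or on the box. For these plants, the infinite-horizon constrained regulator is Lipschitz if and only if $k=0$.

**(B) The modulus of continuity.** For the same plants with $k\ge1$, the modulus at scale $\delta$ is $\delta\min\{N,\log(1/\delta)\}^{k+o(1)}$. We prove both the upper and the lower bound (Theorem 4.1).

**(C) One grid for all horizons.** For these plants, a step chosen from $L_N$ leads to $N^{kd+o(1)}\varepsilon^{-d}$ nodes on a bounded region. In fact $\varepsilon^{-d}(\log(1/\varepsilon))^{kd+o(1)}$ nodes suffice for every finite $N$ (Corollary 4.3).

**(D) Single-input plants.** If the plant is stabilizable, has one input, and all its eigenvalues of modulus at least one are real and positive, then $L_N$ is bounded. There is no exceptional set here, and Jordan blocks are allowed (Theorem 5.1).

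The growth in (A) is a small-divisor effect. An oscillatory mode makes two unsaturated inputs, far apart in time, act on the state in directions that differ by an angle of about $1/N$. The optimizer trades one input against the other at high gain. We show that $k$ such amplifications can be placed in series, and that for almost every plant nothing worse occurs.

### Organization

The problem is set up in §2, and §3 collects the tools. The main theorem is proved in §4. Single-input plants are treated in §5, and §6 gives examples. The Appendix proves the determinant estimates stated in §3.

### Notation

Norms are Euclidean, and $X_S$ denotes the columns of a matrix $X$ indexed by $S$. Positive constants $c,C$ may change from line to line. They may depend on the plant, the weights and the box, but never on $N$, $T$, $\delta$ or the state. We write $f\asymp g$ for $cg\le f\le Cg$.

## 2. Problem formulation

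Consider the system
$$x_{t+1}=Ax_t+Bu_t,\qquad x_0=x, \tag{1}$$
with these data:

- **(1-a)** $x_t\in\mathbb R^d$, $u_t\in\mathbb R^m$, and $(A,B)$ is stabilizable;
- **(1-b)** $u_t\in\mathbb U=\prod_{j=1}^m[u_j^-,u_j^+]$, where $u_j^-<0<u_j^+$ are finite;
- **(1-c)** the weights $Q,R,P$ are symmetric and positive definite;
- **(1-d)** the horizon is $N\in\mathbb N\cup\{\infty\}$.

The optimal control problem is
$$\min_{u_t\in\mathbb U}\ J_N(x,u),\qquad J_N(x,u)=\sum_{t=0}^{N-1}\bigl(x_t^\top Qx_t+u_t^\top Ru_t\bigr)+x_N^\top Px_N, \tag{2}$$
without the last term when $N=\infty$. Let $X_N$ be the convex set of states with finite optimal cost, so $X_N=\mathbb R^d$ for finite $N$. On $X_N$ the minimizer is unique, and its first entry is the feedback $\mu_N(x)$. Define
$$\omega_N(\delta)=\sup\{|\mu_N(x)-\mu_N(x')| : x,x'\in X_N,\ |x-x'|\le\delta\}.$$
Since $X_N$ is convex, the Lipschitz constant is $L_N=\lim_{\delta\downarrow0}\omega_N(\delta)/\delta$.

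**Lemma 2.1.** *As $N\to\infty$, $\mu_N\to\mu_\infty$ pointwise on $X_\infty$.*

*Proof.* The infinite-horizon optimal state tends to zero. Truncating the optimal input therefore gives $\limsup_N\min J_N\le\min J_\infty$. By Fatou's lemma, every entrywise limit point of the finite-horizon minimizers is optimal for $N=\infty$. Compactness of $\mathbb U$ and uniqueness finish the proof. ∎

Upper bounds that are uniform over finite $N$ thus hold for $N=\infty$ as well.

### 2.1. From the modulus of continuity to explicit feedback

Let $\psi(x)=\prod_i\max\{0,1-|x_i|\}$. For finite $N$, the quasi-interpolant
$$\mu_N^\dagger(x)=\sum_{i\in\mathbb Z^d}\mu_N(hi)\,\psi(x/h-i)$$
is a convex combination of values at nodes within distance $\sqrt d\,h$ of $x$. It takes values in $\mathbb U$, and
$$\sup_x|\mu_N^\dagger(x)-\mu_N(x)|\le\omega_N(\sqrt d\,h). \tag{3}$$

## 3. Least squares and small determinants

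We use two elementary facts. If $\mathcal J(\xi,s)$ is a positive semidefinite quadratic form with $s$ scalar and $\mathcal J(0,1)>0$, then by Cauchy–Schwarz the minimizer $s$ of $\mathcal J(\xi,\cdot)$ satisfies
$$s^2\le \mathcal J(\xi,0)/\mathcal J(0,1). \tag{4}$$
If $W=XX^\top$ is an invertible $n\times n$ matrix, then Cauchy–Binet applied to $\det(W+\xi\xi^\top)$ gives
$$\det W\cdot\xi^\top W^{-1}\xi=\sum_{|S|=n-1}\det(\xi,X_S)^2. \tag{5}$$
Bounding least-squares solutions independently of the weights by such expansions is a classical idea; see [2].

Suppose now that

**(G0)** the eigenvalues of $A$ are simple, none has modulus one, and only conjugate eigenvalues have equal moduli.

Choose coordinates $x=(x^s,\xi)$ with $A=\operatorname{diag}(A_s,A_u)$ and $B=(B_s;B_u)$, where $\xi\in\mathbb R^n$ is the unstable part. Take $Z=A_u^{-1}$ block diagonal, with real scalars and scaled rotations as blocks.

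The eigenvalues $z_1,\dots,z_n$ of $Z$ are called *modes*, and are ordered so that $|z_1|\le\dots\le|z_n|<1$. A mode of larger modulus is *slower*. Fix $\vartheta<1$ larger than the spectral radii of $A_s$ and $Z$, and larger than every ratio $|z_i/z_{i'}|$ that is less than one.

For an index $a=(t,j)\in\mathbb Z\times\{1,\dots,m\}$, with *time* $t_a=t$, put
$$g_a=g_{t,j}=-Z^{t+1}B_ue_j.$$
In a complex eigenbasis, $g_{t,j}$ has coordinates $\beta_{ij}z_i^t$, and conjugate modes have conjugate rows of $\beta$. Define
$$\Lambda(T)=\max\frac{|\det(\xi,g_{a_2},\dots,g_{a_n})|}{|\det(g_{a_1},g_{a_2},\dots,g_{a_n})|},$$
the maximum being over $|\xi|=1$ and distinct indices $a_1,\dots,a_n$ with times in $[0,T]$ and $t_{a_1}=0$. Put $\Lambda=1$ if $n=0$.

**Proposition 3.1.** *There is $b_0$, depending only on $d$, such that almost every $(A,B)$ satisfies (G0) and the following.*

**(G1)** *For any $l$ consecutive modes $z_{i_0+1},\dots,z_{i_0+l}$ and distinct indices $(t_1,j_1),\dots,(t_l,j_l)$ with $t_1\le\dots\le t_l$,*
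$$c\,(2+t_l-t_1)^{-b_0}\,\mathsf S\le\Bigl|\det\bigl(\beta_{i_0+i,j_a}z_{i_0+i}^{t_a}\bigr)_{i,a=1}^l\Bigr|\le C\,\mathsf S,\qquad \mathsf S=\prod_{a=1}^l|z_{i_0+a}|^{t_a}.$$

**(G2)** *$\Lambda(T)\le CT^k(\log T)^{b_0}$ for $T\ge2$, and $\Lambda$ is bounded if $k=0$.*

**(G3)** *If $\theta$ is the argument of a non-real mode, then any $T\ge2$ consecutive multiples of $\theta$ come within $C(\log T)^2/T$ of every point of $\mathbb R/2\pi\mathbb Z$.*

The proof is in the Appendix. Taking $l=1$ in (G1) shows that every $\beta_{ij}$ is nonzero.

## 4. Main result

**Theorem 4.1.** *Let $(A,B)$ satisfy (G0)–(G3), as almost every plant does, and consider (2) with any data (1-b)–(1-d). Let $k$ be the number of conjugate pairs of non-real eigenvalues of $A$ outside the unit disc.*

**(4.1-a)** *If $k=0$, then $\sup_{N\le\infty}L_N<\infty$.*

**(4.1-b)** *If $k\ge1$, there is $T_*$ such that, whenever $T=\min\{N,\log(1/\delta)\}\ge T_*$,*
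$$c\,T^k(\log T)^{-b}\le\frac{\omega_N(\delta)}{\delta}\le C\,T^k(\log T)^{b}.$$
*Here $b$ depends only on $d$, and the lower bound is attained within a fixed bounded set of states. In particular, $L_N=N^{k+o(1)}$ and $L_\infty=\infty$.*

The proof occupies §§4.1–4.4.

### 4.1. A well-conditioned form of the problem

Treat $w=\xi_N$ as a free variable. Solve the stable dynamics forwards and the unstable dynamics backwards:
$$x_t^s=A_s^tx_0^s+\sum_{\tau<t}A_s^{t-1-\tau}B_su_\tau,\qquad \xi_t=Z^{N-t}w-\sum_{\tau=t}^{N-1}Z^{\tau-t+1}B_uu_\tau.$$
Let $v=(u,w)$, and assign time $N$ to the entries of $w$. Problem (2) becomes
$$\min\ \langle v,Hv\rangle+2\langle v,Ex_0^s\rangle\quad\text{subject to}\quad Gv=\xi_0,\ \ u_t\in\mathbb U. \tag{6}$$
The columns $g_a$ of $G$ are the vectors $g_{t,j}$ with $0\le t<N$, followed by the columns of $Z^N$. For $N=\infty$ the same formulation holds with $v=u\in\ell^2$, and all statements about $w$ below are omitted.

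The entry $v_a$ enters the state at time $t$ with a coefficient that decays exponentially in $|t-t_a|$. Hence, uniformly in $N$,
$$H\succeq cI,\qquad |H_{aa'}|\le C\vartheta^{|t_a-t_{a'}|},\qquad |\text{row $a$ of }E|+|g_a|\le C\vartheta^{t_a}. \tag{7}$$
For the same reason, for fixed $s,i,j$, the entry $H_{(t,i),(t+s,j)}$ converges as $t\to\infty$ and $N-t\to\infty$.

A feasible $v$ is optimal if, for some $p\in\mathbb R^n$,
$$Hv+Ex_0^s+\mathfrak n=G^\top p, \tag{8}$$
where $\mathfrak n_a$ lies in the normal cone of the $a$-th interval at $v_a$, and $\mathfrak n_a=0$ on the entries of $w$. For finite $N$ this condition is also necessary.

### 4.2. The upper bounds

Let $N$ be finite and let $1\le T\le N$ be an integer. We prove that, for some $\vartheta_1<1$,
$$|\mu_N(x)-\mu_N(x')|\le C\Lambda(CT)\bigl(|x-x'|+\vartheta_1^T\mathbf 1_{T<N}\bigr). \tag{9}$$
Taking $T=N$ gives (4.1-a), and taking $T=\min\{N,\lceil C\log(1/\delta)\rceil\}$ gives the upper bound in (4.1-b). Both deductions use (G2) and Lemma 2.1.

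*Step 1: a linear problem for the difference.* Let $\Delta$ denote differences between the solutions of (8) at $x$ and $x'$. Let $F$ consist of the entries of $w$ and the inputs $a$ with $t_a<T$ and $\Delta v_a\ne0$. Let $\mathcal L$ be the set of inputs with $t_a\ge T$.

Normal cones are monotone, so $\Delta\mathfrak n_a=D_a\Delta v_a$ on $F$ with $D_a\ge0$, and $D_a=0$ on $w$. With $K=H_{FF}+\operatorname{diag}(D_a)$,
$$K\Delta v_F=G_F^\top\Delta p-(E\Delta x^s)_F-H_{F\mathcal L}\Delta v_{\mathcal L},\qquad G_F\Delta v_F=\Delta\xi-G_{\mathcal L}\Delta v_{\mathcal L}.$$
It suffices to bound $\Delta v_a$ for $a=(0,j)\in F$. Since $G_F$ has full row rank, there are $\varphi$ and $\kappa$ with $K\varphi+G_F^\top\kappa=e_a$ and $G_F\varphi=0$. Then
$$\Delta v_a=\kappa\cdot(\Delta\xi-G_{\mathcal L}\Delta v_{\mathcal L})-\bigl\langle\varphi,(E\Delta x^s)_F+H_{F\mathcal L}\Delta v_{\mathcal L}\bigr\rangle. \tag{10}$$

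*Step 2: decay of $\varphi$.* We use the conjugation argument of Combes and Thomas [4]. Let $\Theta=\operatorname{diag}(\vartheta_1^{-t_{a'}})$ with $\vartheta<\vartheta_1<1$. By (7) and the Schur test, $\|\Theta H_{FF}\Theta^{-1}-H_{FF}\|\to0$ as $\vartheta_1\uparrow1$, uniformly in $F$ and $N$. Diagonal matrices commute with $\Theta$. So for a suitable fixed $\vartheta_1$, the matrix $\Theta K\Theta^{-1}$ is uniformly coercive, and
$$|\Theta\varphi|\le C\,|\Theta(e_a-G_F^\top\kappa)|\le C(1+|\kappa|).$$
The entries of $\Delta v_{\mathcal L}$ are bounded. Thus (10) gives (9) once we show that $|\kappa|\le C\Lambda(CT)$. We may assume $n\ge1$.

*Step 3: reduction to determinants.* The number $\kappa\cdot\xi$ is the $a$-th entry of the minimizer of $\langle v,Kv\rangle$ subject to $G_Fv=\xi$. Apply (4) to
$$\mathcal J(\xi,s)=\min\{\langle v,Kv\rangle: G_Fv=\xi,\ v_a=s\}.$$
Since $K\asymp\operatorname{diag}(1+D_{a'})$ as quadratic forms,
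$$(\kappa\cdot\xi)^2\le C\,\frac{\xi^\top W^{-1}\xi}{g_a^\top W^{-1}g_a},\qquad W=\sum_{a'\in F\setminus\{a\}}\frac{g_{a'}g_{a'}^\top}{1+D_{a'}}.$$
Expand the numerator and the denominator by (5), and group the terms according to the set $J$ of input columns they contain. It is enough to prove
$$q_N(\xi)\le C\Lambda(CT)^2|\xi|^2q_N(g_a),\qquad q_N(\xi):=\sum_{|S|=l}\det\bigl(\xi,G_J,(Z^N)_S\bigr)^2, \tag{11}$$
for each set $J\not\ni a$ of inputs with times less than $T$, where $l=n-1-|J|\ge0$.

*Step 4: the terminal columns.* The matrix $V=(g_{0,1},\dots,g_{n-1,1})$ is invertible. By Cauchy–Binet, replacing $Z^N$ with $Z^NV$ changes $q_N$ by bounded factors. The columns of $Z^NV$ are $g_{N,1},\dots,g_{N+n-1,1}$. So (11) holds with $\Lambda(N+n)$ in place of $\Lambda(CT)$. This settles the case $N\le N_0:=C_1T$, where $C_1$ is a large integer chosen below.

Let $N>N_0$. The matrix $Z^N$ equals $\operatorname{diag}(|z_i|^N)$ times an orthogonal matrix. Therefore
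$$\bar q_N(\xi):=\frac{q_N(\xi)}{\prod_{i>n-l}|z_i|^{2N}}=\sum_{|S|=l}\vartheta_S^{2N}\det(\xi,G_J,I_S)^2,$$
where each $\vartheta_S$ is either $1$ or at most $\vartheta$. Consequently
$$0\le\bar q_{N_0}(\xi)-\bar q_N(\xi)\le C\vartheta^{2N_0}|\xi|^2.$$
Apply (G1) to $g_a,G_J,g_{N_0,1},\dots,g_{N_0+l-1,1}$. This gives $\bar q_{N_0}(g_a)\ge cN_0^{-2b_0}e^{-CT}$, with constants independent of $C_1$. For large $C_1$ we obtain $\bar q_{N_0}(g_a)\le2\bar q_N(g_a)$. Hence (11) passes from $N_0$ to $N$, and (9) is proved.

### 4.3. Placing the small divisors in series

Assume $k\ge1$. For large $T$ put
$$T_l=\bigl\lfloor T/(\log T)^{n+3-l}\bigr\rfloor\quad(0\le l\le n+2),\qquad \alpha=(\log T)^{n+5}/T.$$
Then $T_{l-1}=o(T_l)$. By (G3), for each non-real mode $\zeta$ and each $l\ge1$, the arguments of $\zeta^\tau$ with $\tau\in[T_l,2T_l]$ meet every arc of length $\alpha$.

The sequences $t\mapsto\nu\cdot g_{t,1}$ with $\nu\in\mathbb R^n$ are exactly the *sums* $\sum_\zeta\operatorname{Re}(\gamma_\zeta\zeta^t)$. Here $\zeta$ runs over the modes with $\operatorname{Im}\zeta\ge0$, and $\gamma_\zeta$ is real when $\zeta$ is real. We call $\gamma_\zeta$ the coefficient of $\zeta$, and write $\|\cdot\|$ for the norm of the coefficient vector.

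By (G1), interpolation by a conjugation-closed group of consecutive modes, at equally many distinct times in $[-1,T']$, is uniquely solvable. The solution operator has norm at most $e^{C(1+T')}$.

**Lemma 4.2.** *For large $T$ there is a set $I$ of $n-1$ integers, with $0\in I\subset[0,3T_n]$, having the following property. Let $y,\hat y$ be the sums that vanish on $I\setminus\{0\}$ and satisfy*
$$(y(-1),y(0))=(1,0),\qquad(\hat y(-1),\hat y(0))=(0,1). \tag{12}$$
*Let $\gamma,\hat\gamma$ be their coefficients of the slowest mode $\zeta$. Then $|\gamma|\ge e^{-CT_n}$, and*

- *if $\zeta$ is real, $|\hat\gamma/\gamma|\asymp\alpha^{-k}$;*
- *if $\zeta$ is not real, $|\hat\gamma/\gamma|\asymp|\operatorname{Im}(\hat\gamma/\gamma)|\asymp\alpha^{1-k}$.*

*Proof.* We add modes in order of increasing modulus, with one new zero for each new mode. At every stage $y,\hat y,\zeta,\gamma,\hat\gamma$ refer to the modes and zeros included so far.

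*Start.* Include the first conjugate pair and the $r_0$ real modes before it, with zeros at $1,\dots,r_0$. A combination of $r_0$ distinct exponentials that vanishes at $r_0$ consecutive integers is zero. So by (12), $\gamma$ and $\hat\gamma$ are linearly independent over $\mathbb R$. They do not depend on $T$, and therefore $|\hat\gam\!ma/\gamma|\asymp|\operatorname{Im}(\hat\gamma/\gamma)|\asymp1$.

*A general step.* Before step $l\ge1$, the zeros are at most $3T_{l-1}$ and $|\gamma|\ge e^{-CT_{l-1}}$. Also $\|y\|,\|\hat y\|\le e^{CT_{l-1}}$. Let $\mathcal H$ be the space of sums in the next group of modes. Let $\rho>|\zeta|$ be the smallest modulus in this group, and let $\zeta'$ be its slowest mode.

Add zeros at $\tau+\Sigma$, where $\tau\in[T_l,2T_l]$ and $\Sigma\subset[0,C\log T]$ has $\dim\mathcal H$ elements. Let $\Phi(\chi)$ be the $\zeta'$-coefficient of the $h\in\mathcal H$ that satisfies $h(t)=-\operatorname{Re}(\chi\zeta^t)$ on $\Sigma$. We claim that the new coefficients obey
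$$\gamma^+(\zeta')^\tau=\Phi(\gamma\zeta^\tau)+O\bigl(e^{-cT_l}|\gamma\zeta^\tau|\bigr),\qquad \hat\gamma^+(\zeta')^\tau=\Phi(\hat\gamma\zeta^\tau)+O\bigl(e^{-cT_l}|\gamma\zeta^\tau|\bigr). \tag{13}$$

To see this, write the new $y$ as $f+h$, with $f$ in the old modes and $h\in\mathcal H$. The old and the new interpolation conditions give, respectively,
$$\|f-y\|\le e^{CT_{l-1}}\|h\|,\qquad\|h\|\le T^C(|\zeta|/\rho)^\tau\|f\|.$$
Thus $\|f-y\|\le e^{-cT_l}$. For $t\in\Sigma$ it follows that
$$f(\tau+t)=\operatorname{Re}(\gamma\zeta^{\tau+t})+O\bigl(e^{-cT_l}|\gamma\zeta^\tau|\bigr).$$
Interpolating on $\Sigma$ gives the first formula in (13), and the second follows in the same way.

Whenever $\zeta$ is not real, we choose $\tau$ so that
$$|\operatorname{Re}(\gamma\zeta^\tau)|\asymp\alpha|\gamma\zeta^\tau|. \tag{14}$$

*From one pair to the next.* Let the new group consist of the next pair and the $r$ real modes before it. Take $\Sigma=\{0,s,s+1,\dots,s+r\}$, with $s$ chosen below.

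Fix a nonzero $h_*\in\mathcal H$ that vanishes at $0,\dots,r$. By Vandermonde's determinant, all its coefficients are nonzero. For $\chi\in\mathbb C$, let $h_\chi\in\mathcal H$ equal $-\operatorname{Re}(\chi\zeta^t)$ at $t=0,\dots,r+1$. The sum that defines $\Phi(\chi)$ is
$$h(t)=h_{\chi\zeta^s}(t-s)-\frac{\operatorname{Re}\chi+h_{\chi\zeta^s}(-s)}{h_*(-s)}\,h_*(t-s). \tag{15}$$

Write $\Gamma(\cdot)$ for the $\zeta'$-coefficient. There is $\chi_0\in\mathbb C$ with $\operatorname{Im}(\Gamma(h_\chi)/\Gamma(h_*))=\operatorname{Re}(\chi_0\chi)$ for all $\chi$. We have $\chi_0\ne0$. Otherwise, subtracting multiples of $h_*$ would show that $\zeta^t$ agrees on $0,\dots,r$ with a combination of the $r$ real modes, which is impossible.

Choose $s$ such that
$$(|\zeta|/\rho)^s\asymp\alpha,\qquad|\operatorname{Im}(\chi_0\zeta^s)|\ge c|\zeta|^s,\qquad|h_*(-s)|\asymp\rho^{-s}.$$
This is possible. The last condition is automatic if $r\ge1$. The arguments of $\zeta$ and $\zeta'$ are irrational multiples of $\pi$, so each lower bound, with a small constant, excludes at most one of any three consecutive large integers.

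Since $|h_{\chi\zeta^s}(-s)|\le C\alpha|\chi|$, formula (15) gives
$$\frac{\Phi(\chi)}{\Gamma(h_*)}=-\frac{\operatorname{Re}\chi+O(\alpha|\chi|)}{h_*(-s)}+\mathrm i\operatorname{Re}(\chi_0\zeta^s\chi),$$
where the error term is a real linear functional of $\chi$. Viewing $\Phi$ as a linear map of $\mathbb R^2$, we get
$$\|\Phi\|\asymp\rho^s,\qquad|\det\Phi|\asymp\rho^s|\zeta|^s.$$
For $\chi=\gamma\zeta^\tau$ we have $|\Phi(\chi)|\asymp|\zeta|^s|\chi|$. The upper estimate comes from (14), and the lower one from $|\Phi(\chi)|\ge|\chi|\,|\det\Phi|/\|\Phi\|$. With $\hat\chi=\hat\gamma\zeta^\tau$, it follows that
$$\Bigl|\frac{\Phi(\hat\chi)}{\Phi(\chi)}\Bigr|\le\frac C\alpha\Bigl|\frac{\hat\gamma}{\gamma}\Bigr|,\qquad \Bigl|\operatorname{Im}\frac{\Phi(\hat\chi)}{\Phi(\chi)}\Bigr|=\frac{|\det\Phi|\,|\chi|^2}{|\Phi(\chi)|^2}\Bigl|\operatorname{Im}\frac{\hat\gamma}{\gamma}\Bigr|\asymp\frac1\alpha\Bigl|\operatorname{Im}\frac{\hat\gamma}{\gamma}\Bigr|.$$
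The errors in (13) are negligible, and $|\gamma^+|\ge e^{-CT_l}$. After $k-1$ such steps, $|\hat\gamma/\gamma|\asymp|\operatorname{Im}(\hat\gamma/\gamma)|\asymp\alpha^{1-k}$.

*The remaining real modes.* Add them one at a time with $\Sigma=\{0\}$, so that $\Phi(\chi)=-\operatorname{Re}\chi$. By (14), the first such step gives $|\hat\gamma^+/\gamma^+|\asymp\alpha^{-k}$. Later steps change this ratio by a factor $1+o(1)$. There are at most $n$ steps in all. ∎

### 4.4. The lower bound

We must show that the configuration of Lemma 4.2 occurs in an actual optimal solution. Let $T=\min\{N,\log(1/\delta)\}$ be large, and take $x_0^s=0$.

Let $(\nu_t)_{t\in\{-1\}\cup I}$ be the basis dual to $(g_{t,1})_{t\in\{-1\}\cup I}$. Its vectors have norm at most $e^{CT_n}$. The vectors $\nu=\nu_{-1}$ and $\hat\nu=\nu_0$ generate $y$ and $\hat y$. Write $\beta_j$ for the entries of the row of $\beta$ that belongs to $\zeta$. For $t\ge T_{n+1}$,
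$$\nu\cdot g_{t,j}=\operatorname{Re}(\gamma\zeta^t\beta_j/\beta_1)+O\bigl(e^{-ct}|\gamma\zeta^t|\bigr), \tag{16}$$
and the same holds for $\hat\nu$ and $\hat\gamma$.

Identify $I$ with the inputs $(t,1)$, $t\in I$. Call the other entries of $v$ *early* if their time is less than $T_{n+1}$, and *late* otherwise. We have $\nu\cdot g=\det(g,G_I)/\det(g_{-1,1},G_I)$, so (G1) yields
$$|\nu\cdot g_a|\ge e^{-CT_{n+1}}\quad(a\text{ early}),\qquad|\nu\cdot g_{t,j}|\ge cT^{-b_0}|\gamma\zeta^t|\quad(T_{n+1}\le t\le T). \tag{17}$$
For the second estimate, let $t_1<\dots<t_{n-1}$ enumerate $I$. Then $\gamma\det(g_{-1,1},G_I)$ is a fixed multiple of a modal cofactor of $G_I$, and this cofactor is at most $C\prod_{i<n}|z_i|^{t_i}$.

For an input $a=(t,j)\notin I$, let $u_a^*=u_j^+$ if $\nu\cdot g_a>0$, and $u_a^*=u_j^-$ otherwise.

*Step 1: a family of optimal solutions.* Let $M$ satisfy $\log M\asymp T_{n+2}$. Minimize $\frac12\langle v,Hv\rangle-M\nu\cdot Gv$ under the following conditions:

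- the early entries equal $u_a^*$;
- the late inputs lie in their intervals, and $\|w\|_\infty\le C_2$;
- $v_{t,1}=-\nu_t\cdot\sum_{a\text{ late}}g_av_a$ for $t\in I$.

The last condition forces $|v_{t,1}|\le e^{CT_n}\vartheta^{T_{n+1}}=o(1)$. So these inputs are admissible, and $\|Hv\|_\infty\le C$. Put
$$p=M\nu+\sum_{t\in I}(Hv)_{t,1}\,\nu_t.$$

We verify (8). On $I$ it holds by the definition of $p$. On the early entries, (17) shows that $p\cdot g_a$ has the sign of $\nu\cdot g_a$ and exceeds $\|Hv\|_\infty$ in modulus. On the late entries, $(Hv-G^\top p)_a$ is the partial derivative of the objective after $v_I$ has been eliminated. So (8) holds for the late inputs.

It remains to check $w$. Since $N\ge T$, we have $(Z^N)^\top p=o(1)$. Thus $w$ minimizes over its box a strongly convex quadratic whose unconstrained minimizer is bounded independently of $C_2$. For a large fixed $C_2$, that box is inactive.

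Hence $v$ is optimal for (2) at $x=(0,Gv)$, and $|x|\le C$. For late inputs, $p\cdot g_a=M\nu\cdot g_a+O(e^{-ct_a})$. Therefore
$$M|\nu\cdot g_a|>C_3\quad\Longrightarrow\quad v_a=u_a^*. \tag{18}$$

*Step 2: comparing two solutions.* Let $\tau\in[T_{n+2},2T_{n+2}]$, and put $\sigma=|\gamma\zeta^\tau|$. Let $v',x'$ correspond to a value $M'=e^{CT_{n+2}}$ so large that, by (17) and (18), all late inputs with $t_a\le2\tau$ equal $u_a^*$. Let $v,x$ correspond to a value $M$ chosen below.

Put $\mathbf e=\sum_{a\text{ late}}g_a(v'_a-v_a)$. Expanding $\mathbf e$ in the basis $(g_{t,1})$ gives
$$x'-x=\bigl(0,(\nu\cdot \mathbf e)\,g_{-1,1}\bigr),\qquad\bigl(\mu_N(x')-\mu_N(x)\bigr)_1=-\hat\nu\cdot \mathbf e. \tag{19}$$
Entries with $t_a>2\tau$ contribute $O(\sigma e^{-c\tau})$ to $\nu\cdot \mathbf e$ and to $\hat\nu\cdot \mathbf e$. Every other term of $\nu\cdot \mathbf e$ is nonnegative. We claim that $\tau$ and $M$ can be chosen so that
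$$\nu\cdot \mathbf e\ge c\sigma\alpha,\qquad|\hat\nu\cdot \mathbf e|\ge c\,\alpha^{-k}(\log T)^{-b_0}\,\nu\cdot \mathbf e. \tag{20}$$

*Step 3: the slowest mode is real.* Take $\tau=T_{n+2}$ and $M=1/\sigma$. Every interval contains $0$, so $v_a(Hv-G^\top p)_a\le0$. Sum this over the inputs with $\tau\le t_a<\tau+\ell$.

By (7), their total interaction through $H$ with the other entries is bounded independently of $\ell$. By (16), so is the sum of the $|p\cdot g_a|$. Hence $\sum v_a^2\le C$ over these inputs. For a large fixed $\ell$, one of them satisfies $|v_a-u_a^*|\ge c$, and so $\nu\cdot \mathbf e\ge c\sigma$.

By (16), $\hat\nu\cdot g_a=(1+o(1))(\hat\gamma/\gamma)\,\nu\cdot g_a$ uniformly over late inputs. Lemma 4.2 now gives (20).

*Step 4: the slowest mode is not real.* Let $\theta=\arg\zeta$. For either sign, we can choose $\tau$ with
$$\arg(\gamma\zeta^\tau)=\pi/2\mp\alpha',\qquad\alpha\le\alpha'\le2\alpha.$$
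For $a_*=(\tau,1)$, formula (16) and Lemma 4.2 give
$$\pm\nu\cdot g_{a_*}\asymp\sigma\alpha,\qquad|\hat\nu\cdot g_{a_*}|\asymp\sigma\alpha^{1-k}.$$
Take $M=\eta/(\sigma\alpha)$, with a small fixed $\eta>0$.

Consider another late input $(\tau+s,j)\ne a_*$. By (16),
$$\nu\cdot g_{\tau+s,j}=\sigma|\zeta|^s\bigl(\chi_{s,j}+O(\alpha)\bigr),\qquad\chi_{s,j}=-\operatorname{Im}\bigl(e^{\mathrm is\theta}\beta_j/\beta_1\bigr).$$
Property (G1), applied to the modes $\zeta,\bar\zeta$, gives $|\chi_{s,j}|\ge c(2+|s|)^{-b_0}$.

Suppose this input differs from $u^*_{\tau+s,j}$. Then (17) and (18) give $s\ge-C\log T$. The last display and (18) then give
$$|\zeta|^s\le C\alpha(\log T)^{b_0}, \tag{21}$$
which is automatic once $s$ exceeds a large multiple of $\log T$. Together, such inputs contribute $O(\sigma\alpha(\log T)^{b_0})$ to $\nu\cdot \mathbf e$, and $o(\sigma\alpha^{1-k})$ to $\hat\nu\cdot \mathbf e$. So (20) follows if $|v_{a_*}-u^*_{a_*}|\ge c$.

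By (8), $v_{a_*}$ is the projection onto $[u_1^-,u_1^+]$ of
$$H_{a_*a_*}^{-1}\Bigl(p\cdot g_{a_*}-\sum_{a\ne a_*}H_{a_*a}v_a\Bigr).$$
Here $p\cdot g_{a_*}=O(\eta)+o(1)$. For each fixed $(s,j)\ne(0,1)$, (21) shows that $v_{\tau+s,j}$ is eventually the endpoint selected by the sign of $\chi_{s,j}$. This endpoint does not depend on $\eta$ or on the sign used to choose $\tau$.

By (7) and the convergence of the entries of $H$, we conclude that $v_{a_*}=\bar u+O(\eta)+o(1)$, where $\bar u$ depends on neither $\eta$ nor that sign. Choose the sign so that $u^*_{a_*}$ is an endpoint farthest from $\bar u$, and then take $\eta$ small. This proves (20).

*Step 5: conclusion.* By (19) and (20),
$$|x'-x|\ge e^{-CT_{n+2}}\ge e^{-T}\ge\delta,\qquad\frac{|\mu_N(x')-\mu_N(x)|}{|x'-x|}\ge cT^k(\log T)^{-k(n+5)-b_0}.$$
Divide the segment $[x,x']\subset X_N$ into $\lceil|x'-x|/\delta\rceil\le2|x'-x|/\delta$ equal parts. One of them gives the lower bound in (4.1-b). Theorem 4.1 is proved. ∎

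### 4.5. Discussion

**Corollary 4.3.** *Under the hypotheses of Theorem 4.1, fix $\eta>0$. For all sufficiently small $\varepsilon$, the step*
$$h=\varepsilon\,(\log(1/\varepsilon))^{-k-\eta}$$
*gives $\sup_x|\mu_N^\dagger(x)-\mu_N(x)|\le\varepsilon$ for every finite $N$. If $k=0$, then $h=c\varepsilon$ suffices.*

*Proof.* Combine (3) with Theorem 4.1. The finitely many horizons below $T_*$ have finite Lipschitz constants. ∎

**Remark 4.4 (Tightened inputs).** The proof of (9) uses only the monotonicity of the normal cones and the boundedness of the inputs. At finite horizons, the upper bounds therefore hold with the same constants if $\mathbb U$ is replaced at each stage by any nonempty closed box inside it. This includes the tightening that leaves room for an approximation error.

**Remark 4.5 (Constants).** Proposition 3.1 rests on the Borel–Cantelli lemma. It does not give numerical constants for a specified plant.

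## 5. Single-input plants

Plants with integrators lie in the null set excluded by (G0). For one input, positivity can replace genericity.

**Theorem 5.1.** *Consider (2) with the data (1-a)–(1-d) and $m=1$. If every eigenvalue of $A$ of modulus at least one is real and positive, then $\sup_{N\le\infty}L_N<\infty$.*

*Proof.* Split $x=(x^s,\xi)$ so that $A_u$ carries the eigenvalues $\lambda_1,\dots,\lambda_n\ge1$, counted with multiplicity. The pair $(A_u,B_u)$ is controllable. By Lemma 2.1, it suffices to treat finite $N\ge n$. If $n=0$, omit all terms involving $y$ and $q$ below.

Define $h_i$ by $\sum_ih_iz^i=\prod_j(1-\lambda_jz)^{-1}$, with $h_i=0$ for $i<0$. The sequence $(h_i)_{i\ge0}$ satisfies the recurrence given by the characteristic polynomial of $A_u$. By controllability there is a row vector $\mathsf c$ with $\mathsf cA_u^iB_u=h_i$ for all $i\ge0$. The generating function has $n$ poles, so $(\mathsf c,A_u)$ is observable.

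Put $y_s=\mathsf c\,\xi_{s+1}$ for $0\le s<N$. Observability, invertibility of $A_u$ and stability of $A_s$ give
$$J_N(x,u)\asymp|x^s|^2+|u|^2+|y|^2. \tag{22}$$

Compare the optimizers at two states, as in Step 1 of §4.2. Their difference $\Delta u$ minimizes $J_N(\Delta x,u)+\sum_t D_tu_t^2$ among inputs supported on $F=\{t:\Delta u_t\ne0\}$, for some $D_t\ge0$. We may assume $0\in F$. Put $F'=F\setminus\{0\}$ and $h^{(t)}=(h_{s-t})_{s=0}^{N-1}$, and define
$$q(f)=\min_u\ \Bigl|f+\sum_{t\in F'}u_th^{(t)}\Bigr|^2+\sum_{t\in F'}(1+D_t)u_t^2.$$
By controllability, the unforced output from $\Delta\xi$ is a combination of $h^{(-1)},\dots,h^{(-n)}$ with coefficients $O(|\Delta x|)$. So (4) and (22) give
$$|\Delta u_0|^2\le C|\Delta x|^2\,\frac{1+\max_{1\le j\le n}q(h^{(-j)})}{1+q(h^{(0)})}.$$
It remains to prove that $q(h^{(-j)})\le h_j^2\,q(h^{(0)})$.

Write $q(f)$ as a quotient of Gram determinants and apply Cauchy–Binet. This gives
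$$q(f)=\sum_{J\subset F'}\ \sum_{|S|=|J|+1}c_J\,\mathfrak m_{S,J}(f)^2.$$
Here $c_J>0$ does not depend on $f$, and $\mathfrak m_{S,J}(f)$ is the minor with rows $S\subset\{0,\dots,N-1\}$ and columns $f,(h^{(t)})_{t\in J}$.

Consider paths in $\mathbb Z\times\{1,\dots,n\}$ with upward steps of weight one, and rightward steps of weight $\lambda_i$ at height $i$. The paths from $(t,1)$ to $(s,n)$ have total weight $h_{s-t}$. By the Lindström–Gessel–Viennot lemma [7, 13], $\mathfrak m_{S,J}(h^{(-j)})$ is the total weight of the vertex-disjoint path families from $(\{-j\}\cup J)\times\{1\}$ to $S\times\{n\}$.

In such a family, cut the first path where it first reaches column $0$. Replace its initial part by the vertical segment starting at $(0,1)$. All other paths stay in columns $\ge1$, so the new family is still disjoint. The new family and the removed part determine the old family. The possible removed parts have total weight $h_j$. Therefore
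$$0\le\mathfrak m_{S,J}(h^{(-j)})\le h_j\,\mathfrak m_{S,J}(h^{(0)}).$$
Squaring and summing completes the proof. ∎

## 6. Examples

**Example 6.1.** Theorem 5.1 applies to sampled single-input integrator chains of every order, and to the sampled linearized inverted pendulum on a cart. Arbitrary stable modes, oscillatory or not, may be added. For these plants, the infinite-horizon input-constrained regulator is Lipschitz on its whole unbounded domain.

**Example 6.2.** The exceptional set in Theorem 4.1 and the restriction $m=1$ in Theorem 5.1 are both needed. Take
$$A=\operatorname{diag}(2,3),\qquad B=R=I,\qquad Q=P=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad\mathbb U=[-1,1]^2,$$
and $N\ge2$. Half the derivative of $J_N$ with respect to $u_{t,i}$, at $u=0$, is
$$\ell_{t,i}(x)=\sum_{s=t+1}^NA_{ii}^{\,s-t-1}(QA^sx)_i.$$
Choose $\bar x=(-1,\eta)$ with $\eta>0$ and $\ell_{0,1}(\bar x)=0$. The sequence $(QA^s\bar x)_1=\eta3^s-2^{s+1}$ changes sign once, from negative to positive. Hence $\ell_{t,1}(\bar x)>0$ for $t\ge1$. Since $(QA^s\bar x)_2>(QA^s\bar x)_1$, summation by parts gives $\ell_{t,2}(\bar x)>0$ for all $t$.

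Far along any ray in the direction $\bar x$, all inputs except $u_{0,1}$ therefore equal $-1$. For a suitable ray, $u_{0,1}$ is unsaturated. Near such a state,
$$\Bigl|\frac{\partial u_{0,1}}{\partial x_2}\Bigr|=\frac{\sum_{s=1}^N2^{s-1}3^s}{1+2\sum_{s=1}^N4^{s-1}}\asymp(3/2)^N.$$
So $L_N$ grows exponentially although $k=0$.

## 7. Concluding remarks

For input-constrained linear-quadratic MPC and almost every plant, the number of unstable oscillatory pairs is the growth exponent of the Lipschitz constant. This growth occurs only at exponentially small scales. At a fixed accuracy, a uniform grid therefore need not be refined as the horizon increases. The corresponding growth laws for state constraints and for minmax costs are not settled here.

## References

1. A. Bemporad, M. Morari, V. Dua, E. N. Pistikopoulos, The explicit linear quadratic regulator for constrained systems, *Automatica* 38 (2002).
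2. A. Ben-Tal, M. Teboulle, A geometric property of the least squares solution of linear equations, *Linear Algebra Appl.* 139 (1990).
3. D. Chmielewski, V. Manousiouthakis, On constrained infinite-time linear quadratic optimal control, *Systems Control Lett.* 29 (1996).
4. J.-M. Combes, L. Thomas, Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators, *Comm. Math. Phys.* 34 (1973).
5. A. Ya. Khinchin, *Continued Fractions*, University of Chicago Press, 1964.
6. S. Ganguly, D. Chatterjee, Explicit feedback synthesis for nonlinear robust model predictive control driven by quasi-interpolation, arXiv:2306.03027.
7. I. Gessel, G. Viennot, Binomial determinants, paths, and hook length formulae, *Adv. Math.* 58 (1985).
8. W. W. Hager, Lipschitz continuity for constrained processes, *SIAM J. Control Optim.* 17 (1979).
9. R. Wongkew, Volumes of tubular neighbourhoods of real algebraic varieties, *Pacific J. Math.* 159 (1993).
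10. X. Li, K. Liu, K. You, APX-hardness of computing Lipschitz constants for multi-parametric quadratic programs, arXiv:2606.03862.
11. X. Li, K. You, ReLU networks for model predictive control: network complexity and performance guarantees, arXiv:2601.16764.
12. Y. Lin, Y. Hu, G. Qu, T. Li, A. Wierman, Bounded-regret MPC via perturbation analysis: prediction error, constraints, and nonlinearity, *NeurIPS* (2022).
13. B. Lindström, On the vector representations of induced matroids, *Bull. London Math. Soc.* 5 (1973).
14. F. L. Nazarov, Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type, *St. Petersburg Math. J.* 5 (1994).
15. P. O. M. Scokaert, J. B. Rawlings, Constrained linear quadratic regulation, *IEEE Trans. Automat. Control* 43 (1998).
16. S. Shin, M. Anitescu, V. M. Zavala, Exponential decay of sensitivity in graph-structured nonlinear programs, *SIAM J. Optim.* 32 (2022).

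## Appendix: Proof of Proposition 3.1

Condition (G0) holds on an open set of full measure. Locally on that set, the modes and the matrix $\beta$ are part of an analytic coordinate system. So it suffices to prove the other assertions for almost all $(z,\beta)$ in a small box.

For almost every real number, the denominators of the convergents satisfy $q_{i+1}\le Cq_i\log^2(2q_i)$ [5]. Any $q_i$ consecutive multiples of the number are $2/q_i$-dense modulo one. This proves (G3).

### A.1. Proof of (G1)

Nazarov's inequality [14] concerns $f(x)=\sum_{j=1}^Jc_je^{\lambda_jx}$, an interval $\mathcal I$, and a set $\mathcal E\subset\mathcal I$ of positive measure. It states that
$$\sup_{\mathcal I}|f|\le e^{|\mathcal I|\max_j|\operatorname{Re}\lambda_j|}\bigl(C|\mathcal I|/|\mathcal E|\bigr)^{J-1}\sup_{\mathcal E}|f|,$$
with an absolute constant $C$.

**Lemma A.1.** *Let $f(x)=1+\sum_{j=2}^Jc_je^{\lambda_j\cdot x}$, where the $\lambda_j\in\mathbb Z[\mathrm i]^n$ are nonzero and have entries of modulus at most $T$. For $0<\eta<1$, the part of a fixed box in $\mathbb R^n$ where $|f|\le\eta$ has volume at most $CT\eta^{1/(nJ)}$. The constant depends only on $J$ and the box.*

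*Proof.* Let $n=1$ and $J\ge2$, and take an interval $\mathcal I$ of length $1/T$. Let $\mathcal S$ be the shift by $h=1/(JT)$. The operator $\prod_{j\ge2}(\mathcal S-e^{\lambda_jh})$ maps $f$ to the constant $\prod_{j\ge2}(1-e^{\lambda_jh})$. Hence $\sup_{\mathcal I}|f|\ge(c/T)^{J-1}$. By Nazarov's inequality, $|f|\le\eta$ on a fraction at most $CT\eta^{1/J}$ of $\mathcal I$. Sum over intervals.

For $n>1$, let $f_1$ be the sum of the terms that do not depend on $x_1$. If $|f|\le\eta$, then either $|f_1|\le\eta^{(n-1)/n}$ or $|f/f_1|\le\eta^{1/n}$. Use induction for the first set, and the one-variable case for the second. ∎

The upper bound in (G1) is the rearrangement inequality. For the lower bound, shift time so that $t_1=0$.

The determinant is a sum of at most $n!$ monomials in the modes. The coefficient of $\prod_az_{i_0+a}^{t_a}$ is a product of minors of $\beta$, one for each group of equal times. These finitely many minors are nonzero for almost every $\beta$. Fix such a $\beta$ and divide the determinant by this term. In the logarithms of the moduli and the arguments of the modes, the quotient has the form in Lemma A.1.

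There are $O(T^n)$ determinants with $t_l\le T$. Take $\eta=T^{-(n+3)n\cdot n!}$. Their exceptional sets then have total measure $O(T^{-2})$. By the Borel–Cantelli lemma, almost everywhere the bound holds for all large $T$. Each determinant is also nonzero almost everywhere. This proves (G1).

### A.2. Proof of (G2)

Order the columns so that $0=t_1\le\dots\le t_n\le T$. Call $t_{l+1}-t_l$ the $l$-th *gap*. The gap is *resonant* if $z_{l+1}=\bar z_l$, so there are $k$ resonant positions.

A permutation $\pi$ *respects* gap $l$ if $\pi\{1,\dots,l\}=\{1,\dots,l\}$, or if the gap is resonant and $\pi\{1,\dots,l\}=\{1,\dots,l-1,l+1\}$. We have
$$\prod_a|z_{\pi(a)}|^{t_a}=\prod_l\Bigl(\prod_{a>l}|z_{\pi(a)}|\Bigr)^{t_{l+1}-t_l}.$$
So a term of the determinant that does not respect gap $l$ has modulus at most
$$C\,\mathsf S\,\vartheta^{\,t_{l+1}-t_l}. \tag{23}$$
This remains true if the first column is replaced by any unit vector $\xi$.

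*The case $k=0$.* We show that every determinant in (G1) is at least $c\,\mathsf S$, by induction on its size. If some gap exceeds a large constant, then by (23) the determinant is a product of two smaller ones, up to a small multiple of $\mathsf S$. Otherwise it is, up to a time shift, one of finitely many nonzero determinants. The numerators in $\Lambda$ are at most $C\,\mathsf S$, so $\Lambda$ is bounded.

*The general case.* It suffices to take $T=2^i$ with $i$ large. Among the $n$ numbers $r=i^{(n+6)^e}$, $0\le e<n$, at least one is such that no gap lies in $(r,r^{n+6}]$. Fix such an $r$. Call gaps greater than $r^{n+6}$ *long*. They divide the columns into clusters, each of time span at most $nr$.

Let $n'$ be the position of the first long non-resonant gap, or $n'=n$ if there is none. Let $l_1<\dots<l_h$ be the long gaps before $n'$. They are resonant, so $h\le k$.

Keep only the permutations that respect all these gaps, including the one at $n'$. By (23) and (G1), the discarded terms are $o(|\det(g_{a_1},\dots,g_{a_n})|)$. The retained sum is the product of two factors. One is the minor on the rows and columns after $n'$. The other is a linear function $\mathcal F(\xi)$ of the first column, and it involves only the first $n'$ rows and columns. The ratio in the definition of $\Lambda$ is therefore at most
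$$1+2\,|\mathcal F(\xi)|/|\mathcal F(g_{a_1})|. \tag{24}$$
If $h=0$, this is at most $Cr^{b_1}$, where $b_1$ is the exponent obtained in §A.1.

Let $h\ge1$ and $z=z_{l_1}$. In each retained term, one of the rows $z,\bar z$ is assigned to the first cluster and the other to the second. Expand along these two rows. The row $z$ then occurs in two polynomials,
$$Y_1(z)=\sum_{a\in\text{first cluster}}y_a\beta_{l_1j_a}z^{t_a},\qquad z^{t'}Y_2(z)=\sum_{a\in\text{second cluster}}y_a\beta_{l_1j_a}z^{t_a}.$$
Here $t'=t_{l_1+1}>r^{n+6}$, both degrees are at most $nr$, and the coefficients $y_a$ involve only the other modes.

Complex conjugation exchanges conjugate rows and preserves the retained set of permutations. Each of the two coefficient vectors is thus real or purely imaginary, and we normalize both to be real. With $\mathsf S_1=\prod_{a\le l_1}|z_a|^{t_a}$, we obtain
$$|\mathcal F(g_{a_1})|=2|Y_1|\,|z^{t'}Y_2|\,|\sin\phi|,\qquad|\mathcal F(\xi)|\le C\,\mathsf S_1|z^{t'}Y_2|,\qquad\phi=\arg(z^{t'}Y_2/Y_1).$$
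Since $\mathcal F(g_{a_1})\ne0$, neither polynomial is zero. By (G1), $|Y_1|\ge cr^{-b_1}\mathsf S_1$. So (24) is at most
$$Cr^{b_1}/|\sin\phi|. \tag{25}$$

It remains to bound $|\sin\phi|$ from below. Fix $\beta$ and the other modes, and let $z$ vary.

*Excluding nearby roots.* The coefficient vector of $Y_2$ is a linear combination of cofactor vectors. It therefore annihilates the rows that every retained permutation assigns to the second cluster. The number of these rows is at least the size of the cluster minus two, and they are independent by (G1). Hence $Y_2$ lies in a real space $\mathcal P$ of polynomials with $\dim\mathcal P\le2$. This space depends only on the position, the short gaps and the input indices of that cluster. In all there are $O(r^n)$ possibilities for $(Y_1,\mathcal P)$.

If $f_1,f_2$ is a basis of $\mathcal P$, the roots of its nonzero members lie in $\{\operatorname{Im}(f_1\bar f_2)=0\}$. This is a proper real algebraic set of degree $O(r)$, because a rational function that takes only real values is constant. If $\dim\mathcal P=1$, there are only $O(r)$ roots.

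Within the unit disc, the $\eta$-neighborhood of a proper plane algebraic set of degree $O(r)$ has area $O(r\eta+r^2\eta^2)$ [9]. Take $\eta=r^{-n-4}$. Outside a set of area $O(r^{-2})$, the point $z$ is then at distance at least $\eta$ from all roots of all possible $Y_1$ and $Y_2$.

*Counting small angles.* Fix one choice of columns and a circle $|z|=\text{const}$. The points at distance at least $\eta$ from the roots of $Y_1Y_2$ form $O(r)$ arcs. On these arcs, with $\theta=\arg z$,
$$|\partial_\theta\phi-t'|\le2nr/\eta\le t'/2.$$
So the part of these arcs where $|\sin\phi|\le\epsilon$ has angular measure $O(\epsilon(1+r/t'))=O(\epsilon)$.

There are $O(T^kr^n)$ choices for the first $n'$ columns, since their only long gaps are resonant. Take $\epsilon=T^{-k}r^{-n-2}$. The total excluded area is $O(r^{-2})=O(i^{-2})$. By Fubini's theorem and the Borel–Cantelli lemma, for almost every plant we have $|\sin\phi|\ge T^{-k}r^{-n-2}$ for all large $i$ and all choices of columns.

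Finally, $r$ is at most a power of $\log_2T$ whose exponent depends only on $n$. So (25) proves (G2), after enlarging $b_0$. ∎
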